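# The Exact Worst-Case Trade-off between Prediction Error and Temporal Difference with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2008) compared temporal difference learning (TD) and residual gradient (RG) on arbitrary sequences through upper bounds on two losses, the squared prediction error and the squared temporal difference, and asked for matching lower bounds. We determine all pairs of ratios to the best linear predictor that any algorithm can guarantee for these losses. A pair $(A,B)$ is achievable if and only if $\operatorname{arcosh}\sqrt A+\operatorname{arcosh}\sqrt B\ge\ln\frac{1+\gamma}{1-\gamma}$, where $\gamma$ is the discount factor. TD($\lambda$) traces one half of the boundary, Baird's residual algorithms trace the other, and TD(0) is the midpoint. In particular, Li's constant $(1+2\gamma)^2/(1-\gamma)^2$ improves to $1/(1-\gamma^2)$ for the temporal differences of TD(0), and to $(1+\gamma^2)^2/(1-\gamma^2)^2$ for the prediction errors of RG. Both values are exact. We also find the exact trade-off when temporal differences are measured between the predictions actually issued. There, a new forecaster achieves the pair $(1+\gamma^2,1)$, which stays bounded as $\gamma\to1$.

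## 1. Introduction

A reinforcement-learning agent that follows a fixed policy sees a stream of states and rewards. *Policy evaluation* is the task of predicting, at each step, the discounted sum of the rewards still to come. Two classical methods for it are *temporal difference* learning (Sutton, 1988) and *residual gradient* (Baird, 1995). With linear function approximation they generally reach different answers.

Li (2008) compared the two without statistical assumptions, measuring *accuracy* by the total squared prediction error and *consistency* by the total squared temporal difference. His bounds favor TD for accuracy and RG for consistency. Being upper bounds, they do not tell how large the differences really are, or whether some third algorithm could be best in both respects.

This paper answers both questions. We first strengthen Li's theorems at every step-size his analysis allows. We then bound both losses for a family of algorithms running from TD(1) through TD(0) to RG, and show that no algorithm improves on any member of this family in one ratio without losing in the other. The lower bound holds even for an agent that knows the whole sequence in advance. Finally, we solve the same problem for a second natural definition of the temporal difference, under which the conflict between the two goals is much milder.

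## 2. Preliminaries

Vectors are bold, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The shift $S$ acts on $\mathbb R^T$ by $(S\mathbf v)_t=v_{t+1}$, with $v_{T+1}=0$. We write $D_b=I-bS$ and $D=D_\gamma$. Since $\|S\|\le1$, the singular values of $D$ lie in $[1-\gamma,1+\gamma]$.

### 2.1. The Sequential Online Learning Model

We use the model of Schapire and Warmuth (1996). At time $t=1,\dots,T$, the agent holds a weight vector $\mathbf w_t\in\mathbb R^k$ and an input $\mathbf x_t$ with $\|\mathbf x_t\|\le X$. It predicts $\hat y_t=\mathbf w_t^\top\mathbf x_t$, observes a reward $r_t$ and the next input, and moves to $\mathbf w_{t+1}=\mathbf w_t+\Delta\mathbf w_t$. Rewards, inputs and predictions are zero after time $T$.

The *return* is $y_t=\sum_{i\ge t}\gamma^{i-t}r_i$. The *prediction error* and the *temporal difference* are
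$$e_t=y_t-\hat y_t,\qquad d_t=r_t+\gamma\mathbf w_t^\top\mathbf x_{t+1}-\mathbf w_t^\top\mathbf x_t,$$
and the two losses are $\ell_{\mathcal P}=\|\mathbf e\|^2$ and $\ell_{\mathcal{TD}}=\|\mathbf d\|^2$. A superscript $\mathbf u$ marks the same quantities for a constant weight vector $\mathbf u$.

We also need the *realized* temporal difference $f_t=r_t+\gamma\hat y_{t+1}-\hat y_t$. With $h_t=\Delta\mathbf w_t^\top\mathbf x_{t+1}$, the identity $y_t=r_t+\gamma y_{t+1}$ gives
$$\mathbf f=D\mathbf e=\mathbf d+\gamma\mathbf h,\qquad \mathbf d^{\mathbf u}=D\mathbf e^{\mathbf u}.\tag{1}$$

### 2.2. Previous Work

The analysis of gradient descent by Cesa-Bianchi et al. (1996) implies that RG has asymptotic ratio $\ell_{\mathcal{TD}}/\ell^{\mathbf u}_{\mathcal{TD}}$ at most 1. Schapire and Warmuth (1996) bounded the prediction error of a variant TD\*($\lambda$) of TD($\lambda$), obtaining ratio $1/(1-\gamma^2)$ at $\lambda=0$ and ratio 1 at $\lambda=1$. We use the potential function of these two papers. Li (2008, Theorems 3.1–3.4) proved the ratio $(1+2\gamma)^2/(1-\gamma)^2$ both for the temporal differences of TD\*(0) and for the prediction errors of RG. He left open lower bounds, the temporal differences of TD($\lambda$), and multiplicative updates.

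Sun and Bagnell (2015; 2016) extended prediction-error guarantees to stable no-regret minimizers of the Bellman residual, and to mirror-descent versions of TD. To our knowledge, the best ratio for RG from that approach is $(1+\gamma)^2/(1-\gamma)^2$.

For Markov chains, the accuracy of the TD fixed point was studied by Tsitsiklis and Van Roy (1997). Scherrer (2010) described the TD and Bellman-residual solutions as oblique projections, a view related to our Lemma A.2. Mou et al. (2020) and Amortila et al. (2023) proved optimality results for approximation factors of the value error. These results concern one loss at a time. We know of no earlier characterization of the ratios that can hold simultaneously.

### 2.3. Algorithms

For $\beta\in[-\gamma,\gamma]$ and a step-size $\eta>0$, algorithm $\mathcal A_\beta$ makes the update $\Delta\mathbf w_t=\eta s_t\mathbf g_t$, where
$$\mathbf g_t=\begin{cases}\sum_{j=1}^t\beta^{t-j}\mathbf x_j,&\beta\ge0,\\[2pt] \mathbf x_t+\beta\mathbf x_{t+1},&\beta<0.\end{cases}$$
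The *plain* version uses $s_t=d_t$. The *starred* version uses $s_t=d_t/(1-\gamma\eta\,\mathbf g_t^\top\mathbf x_{t+1})$, which by Eqn 1 means $s_t=f_t$.

For $\beta=\gamma\lambda\ge0$, the two versions are TD($\lambda$) and TD\*($\lambda$). For $\beta<0$, the plain version is the *residual algorithm* of Baird (1995), which mixes the TD(0) and RG updates. RG itself is $\beta=-\gamma$.

## 3. Main Results

After fixing the evaluation criterion, we improve Li's bounds for TD\*(0) and RG. We then treat the whole family, prove the matching lower bound, and turn to realized temporal differences. Two lemmas are deferred to the appendix.

Put $\varepsilon=\eta X^2$ and $R=\|\mathbf w_1-\mathbf u\|^2$. The increments of the potential $\|\mathbf w_t-\mathbf u\|^2$ sum to at least $-R$. Expanding them gives
$$2\sum_t s_t\,\mathbf g_t^\top(\mathbf u-\mathbf w_t)\le\frac R\eta+\eta\sum_t s_t^2\|\mathbf g_t\|^2.\tag{2}$$

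### 3.1. Evaluation Criterion

Call a sequence *normalized* if $\|\mathbf x_t\|\le1$ and $|r_t|\le1$. A pair $(A,B)\in[1,\infty)^2$ is *achievable* if, in every dimension, some algorithm satisfies
$$\mathbb E\,\ell_{\mathcal P}\le A\,\ell^{\mathbf u}_{\mathcal P}+o(T)\quad\text{and}\quad\mathbb E\,\ell_{\mathcal{TD}}\le B\,\ell^{\mathbf u}_{\mathcal{TD}}+o(T),\tag{3}$$
uniformly over normalized sequences and over $\|\mathbf u\|\le1$. The algorithm may know $T$ and may randomize. Since both inequalities hold for all $\mathbf u$, each loss is compared with its own best vector.

Our constants are values of a single function. Let $\rho(\beta)=\frac{\gamma-\beta}{1-\gamma\beta}$ and
$$C(\beta)=\frac1{1-\rho(\beta)^2}=\frac{(1-\gamma\beta)^2}{(1-\gamma^2)(1-\beta^2)}=\cosh^2(\operatorname{artanh}\gamma-\operatorname{artanh}\beta).\tag{4}$$
On $[-\gamma,\gamma]$ it decreases from $\frac{(1+\gamma^2)^2}{(1-\gamma^2)^2}\le H^2$ to 1, and $C(0)=\frac1{1-\gamma^2}$.

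### 3.2. Squared Temporal Differences of TD\*(0)

Here $\mathbf s=\mathbf f$ and $\mathbf g_t^\top(\mathbf u-\mathbf w_t)=e_t-e_t^{\mathbf u}$. Suppose that $\tau=(1+\gamma)\varepsilon<1$, and let $\mathbf p=D^{-\top}\mathbf f$. Eqns 1 and 2 give
$$2\langle\mathbf p,\mathbf f-\mathbf d^{\mathbf u}\rangle\le R/\eta+\varepsilon\|\mathbf f\|^2.$$
Since $\mathbf f=\mathbf p-\gamma S^\top\mathbf p$, we have $\|\mathbf p-\mathbf f\|\le\gamma\|\mathbf p\|$ and $\|\mathbf f\|\le(1+\gamma)\|\mathbf p\|$. These imply, respectively,
$$2\langle\mathbf p,\mathbf f\rangle\ge\|\mathbf f\|^2+(1-\gamma^2)\|\mathbf p\|^2,\qquad \varepsilon\|\mathbf f\|^2\le\gamma\varepsilon\|\mathbf f\|^2+\tau(1-\gamma^2)\|\mathbf p\|^2.$$
Therefore
$$(1-\gamma\varepsilon)\|\mathbf f\|^2\le\frac R\eta+2\langle\mathbf p,\mathbf d^{\mathbf u}\rangle-(1-\tau)(1-\gamma^2)\|\mathbf p\|^2.$$
Maximizing the right side over $\mathbf p$ and using $|d_t|\le(1+\gamma\varepsilon)|f_t|$ proves our first result.

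**Theorem 3.1.** *If $\tau=(1+\gamma)\varepsilon<1$, then for every sequence and every $\mathbf u$, TD\*(0) satisfies*
$$\ell_{\mathcal{TD}}\le\frac{(1+\gamma\varepsilon)^2}{1-\gamma\varepsilon}\left(\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{(1-\gamma^2)(1-\tau)}+\frac R\eta\right).$$

In this notation, the bound behind Li's Theorems 3.1 and 3.2 is
$$(1+2\gamma)^2\left(\frac{\ell^{\mathbf u}_{\mathcal{TD}}}{(1-\gamma)^2(1-\tau)}+\frac R{(1+\gamma)\eta}\right),$$
for the same range of $\tau$. Our prefactor is less than $(1+2\gamma)^2/(1+\gamma)$, so both coefficients are smaller at every step-size.

### 3.3. Squared Prediction Errors of RG

Now $\mathbf s=\mathbf d$ and $\mathbf g_t^\top(\mathbf u-\mathbf w_t)=d_t-d_t^{\mathbf u}$. Suppose that $\tau=(1+\gamma)^2\varepsilon<1$, and define
$$\delta=\frac{\gamma\tau}{1+\gamma},\qquad\Lambda=\tau+(1-\tau)\frac{(1+\gamma)^2}{1+\gamma^2}\in[1,2].\tag{5}$$
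By Eqns 1 and 2,
$$(2-\tau)\|\mathbf d\|^2\le\frac R\eta+2\langle D^\top\mathbf d,\mathbf e^{\mathbf u}\rangle\le\frac R\eta+\frac{1-\tau}{1+\gamma^2}\|D^\top\mathbf d\|^2+\frac{1+\gamma^2}{1-\tau}\ell^{\mathbf u}_{\mathcal P}.$$

The next step is the one used to prove Kantorovich's inequality. Each eigenvalue $\mu$ of $DD^\top$ lies in $[(1-\gamma)^2,(1+\gamma)^2]$, so $\mu+(1-\gamma^2)^2/\mu\le2(1+\gamma^2)$. Set $c=\|\mathbf d\|$ and $a=(1-\gamma)\|D^{-1}\mathbf d\|$, and note that $a\le c$. Then $\|D^\top\mathbf d\|^2\le2(1+\gamma^2)c^2-(1+\gamma)^2a^2$, and hence
$$\tau c^2+(\Lambda-\tau)a^2\le\frac R\eta+\frac{1+\gamma^2}{1-\tau}\ell^{\mathbf u}_{\mathcal P}.$$

Since $\gamma|h_t|\le\delta|d_t|$, Eqn 1 gives $(1-\gamma)\|\mathbf e\|\le a+\delta c$. By convexity,
$$\frac{(1-\gamma)^2\ell_{\mathcal P}}{(1+\delta)^2}\le\frac{a^2+\delta c^2}{1+\delta}\le\frac{(\Lambda-\tau)a^2+\tau c^2}{\Lambda}.$$
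The last step holds because $a\le c$ and $\frac\delta{1+\delta}\le\frac\tau2\le\frac\tau\Lambda$. Combining the last two displays proves the following.

**Theorem 3.2.** *If $\tau=(1+\gamma)^2\varepsilon<1$ and $\delta,\Lambda$ are as in Eqn 5, then for every sequence and every $\mathbf u$, RG satisfies*
$$\ell_{\mathcal P}\le\frac{(1+\delta)^2}{(1-\gamma)^2\Lambda}\left(\frac{(1+\gamma^2)\,\ell^{\mathbf u}_{\mathcal P}}{1-\tau}+\frac R\eta\right).$$

The bound behind Li's Theorems 3.3 and 3.4 is
$$\frac{(1+2\gamma)^2}{(1-\gamma)^2}\left(\frac{\ell^{\mathbf u}_{\mathcal P}}{1-\tau}+\frac R{(1+\gamma)^2\eta}\right).$$
Since $1+\delta<\frac{1+2\gamma}{1+\gamma}$ and $\Lambda\ge1$, both of our coefficients are again smaller. As $\tau\to0$, our coefficient of $\ell^{\mathbf u}_{\mathcal P}$ tends to $C(-\gamma)$.

### 3.4. Both Losses of TD($\lambda$) and Residual Algorithms

We next cover the whole family with one argument. The lower-order constants are not optimized.

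**Theorem 3.3.** *Let $\beta\in[-\gamma,\gamma]$ and $\theta=144H^5\varepsilon\le1$. For every sequence and every $\mathbf u$, both versions of $\mathcal A_\beta$ satisfy*
$$\ell_{\mathcal P}\le(1+\theta)\,C(\beta)\Big(\ell^{\mathbf u}_{\mathcal P}+\frac{2R}\eta\Big),\qquad\ell_{\mathcal{TD}}\le(1+\theta)\,C(-\beta)\Big(\ell^{\mathbf u}_{\mathcal{TD}}+\frac{2R}\eta\Big).$$

*Proof.* Define
$$N=D_\beta^{-1}\ \text{ if }\beta\ge0,\qquad N=D_{|\beta|}^\top\ \text{ if }\beta<0.\tag{6}$$
Then $\mathbf g_t=\sum_jN_{jt}\mathbf x_j$, $\|N\|\le H$ and $\|\mathbf g_t\|\le HX$. In particular,
$$|\mathbf x_j^\top\Delta\mathbf w_t|\le\varepsilon H|s_t|\quad\text{for all }j,t.\tag{7}$$
As $\mathbf s$ equals $\mathbf d$ or $\mathbf f$, Eqn 1 shows that $\|\mathbf s-\mathbf d\|$ and $\|\mathbf s-\mathbf f\|$ are both at most $\varepsilon H\|\mathbf s\|$.

Write
$$\mathbf g_t^\top(\mathbf u-\mathbf w_t)=\sum_jN_{jt}(e_j-e_j^{\mathbf u})+m_t,\qquad m_t=\sum_jN_{jt}\,\mathbf x_j^\top(\mathbf w_j-\mathbf w_t).$$
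If $\beta<0$, then $m_t=\beta h_t$. If $\beta\ge0$, Eqn 7 gives
$$|m_t|\le\varepsilon H\sum_{j<t}\beta^{t-j}\sum_{i=j}^{t-1}|s_i|\le\varepsilon H^2\sum_{i<t}\beta^{t-i}|s_i|.$$
In both cases $\|\mathbf m\|\le\varepsilon H^3\|\mathbf s\|$, so Eqn 2 yields
$$2\langle N\mathbf s,\mathbf e-\mathbf e^{\mathbf u}\rangle\le R/\eta+3\varepsilon H^3\|\mathbf s\|^2.\tag{8}$$
Let $\nu,\nu'\in(0,2]$ be given by Lemma A.2.

*Prediction errors.* From $\|\mathbf f\|\le2\|\mathbf e\|$ and $\varepsilon H\le1/3$ we get $\|\mathbf s\|\le3\|\mathbf e\|$. For $\mathbf q=\nu N\mathbf s$,
$$\|\mathbf e-\mathbf q\|\le\|(I-\nu ND)\mathbf e\|+\nu\|N\|\,\|\mathbf f-\mathbf s\|\le(\rho(\beta)+6\varepsilon H^2)\|\mathbf e\|.$$
The square of the coefficient is at most $\rho(\beta)^2+18\varepsilon H^2$. Lemma A.1(1) and Eqn 8 now give
$$\Big(\frac1{C(\beta)}-18\varepsilon H^2\Big)\ell_{\mathcal P}-\ell^{\mathbf u}_{\mathcal P}\le2\langle\mathbf q,\mathbf e-\mathbf e^{\mathbf u}\rangle\le\frac{2R}\eta+54\varepsilon H^3\ell_{\mathcal P}.$$

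*Temporal differences.* Take $\mathbf q=\nu'D^{-\top}N\mathbf s$. Then $\|\mathbf s-\mathbf q\|\le\rho(-\beta)\|\mathbf s\|$, and so $\|\mathbf q\|\le2\|\mathbf s\|$. By Eqn 1, $\langle\mathbf q,\mathbf f-\mathbf d^{\mathbf u}\rangle=\nu'\langle N\mathbf s,\mathbf e-\mathbf e^{\mathbf u}\rangle$. Lemma A.1(1) and Eqn 8 give
$$\frac{\|\mathbf s\|^2}{C(-\beta)}-\ell^{\mathbf u}_{\mathcal{TD}}\le2\langle\mathbf q,\mathbf f-\mathbf d^{\mathbf u}\rangle+2\langle\mathbf q,\mathbf s-\mathbf f\rangle\le\frac{2R}\eta+10\varepsilon H^3\|\mathbf s\|^2.$$
Moreover, $\|\mathbf s\|^2\ge\ell_{\mathcal{TD}}/(1+\varepsilon H)^2\ge(1-2\varepsilon H)\ell_{\mathcal{TD}}$.

Thus each loss $\ell$, with its own constant $C\le H^2$, satisfies $(1/C-72\varepsilon H^3)\ell\le\ell^{\mathbf u}+2R/\eta$. The theorem follows from $72\varepsilon H^3C\le\theta/2$ and $(1-\theta/2)^{-1}\le1+\theta$. □

The same proof covers the multiplicative update of Kivinen and Warmuth (1997). Let $w_{t+1,i}\propto w_{t,i}\exp(\eta d_tg_{t,i})$ on the probability simplex, starting from the uniform vector. Assume that $\|\mathbf x_t\|_\infty\le X$ and that $\mathbf u$ lies in the simplex. Hoeffding's lemma gives
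$$\mathrm{KL}(\mathbf u\|\mathbf w_{t+1})-\mathrm{KL}(\mathbf u\|\mathbf w_t)\le-\eta d_t\mathbf g_t^\top(\mathbf u-\mathbf w_t)+\tfrac12\eta^2d_t^2\|\mathbf g_t\|_\infty^2,$$
which sums to Eqn 2 with $R=2\ln k$ and the maximum norm. Pinsker's inequality, added in both directions, gives $\|\Delta\mathbf w_t\|_1^2\le\eta d_t\mathbf g_t^\top\Delta\mathbf w_t$, which implies Eqn 7. No other property of the update was used, so Theorem 3.3 holds with $R=2\ln k$.

### 3.5. A Matching Lower Bound

We construct a sequence on which, at every step, moving the weight away from zero to help one loss hurts the other.

Let $p,q\in(0,1)$ satisfy $\operatorname{artanh}p+\operatorname{artanh}q=2\operatorname{artanh}\gamma$. Define $c=\tanh(\frac12\operatorname{artanh}p)$, $c'=\tanh(\frac12\operatorname{artanh}q)$ and $\kappa=1-\gamma c$. The addition formula for $\tanh$ gives
$$p=\frac{2c}{1+c^2},\qquad q=\frac{2c'}{1+c'^2},\qquad\kappa c'=\gamma-c.$$

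Take $k=1$. Let $(x_t,y_t)=(1,c)$ for odd $t\le T$ and $(x_t,y_t)=(c,1)$ for even $t\le T$. The rewards $r_t=y_t-\gamma y_{t+1}$, with $y_{T+1}=0$, produce exactly these returns, and the sequence is normalized. Put $z_t=x_t-\gamma x_{t+1}$, so that $d_t=r_t-w_tz_t$. For $t<T$ the values are:

| | $x_t$ | $y_t$ | $z_t$ | $r_t$ |
|---|---|---|---|---|
| $t$ odd | $1$ | $c$ | $\kappa$ | $-\kappa c'$ |
| $t$ even | $c$ | $1$ | $-\kappa c'$ | $\kappa$ |

In both rows $x_ty_t=c$ and $z_tr_t=-\kappa^2c'$. Hence, for every real $w_t$,
$$\frac{e_t^2}{c}\ge\frac{y_t^2}{c}-2w_t,\qquad\frac{d_t^2}{\kappa^2c'}\ge\frac{r_t^2}{\kappa^2c'}+2w_t.$$
The weight cancels when these are added. Let $\alpha=(1+c^2)/2$ and $\alpha'=\kappa^2(1+c'^2)/2$, so that $c=p\alpha$ and $\kappa^2c'=q\alpha'$. Summing over $t<T$ shows that all weights $w_1,\dots,w_T$ satisfy
$$\frac{\ell_{\mathcal P}}{p\alpha}+\frac{\ell_{\mathcal{TD}}}{q\alpha'}\ge\Big(\frac1p+\frac1q\Big)(T-2).\tag{9}$$

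Averaged over the two rows, a constant weight $u$ has losses $\alpha(1-2pu+u^2)$ and $\alpha'(1+2qu+u^2)$. For $u=p$ and $u'=-q$ we obtain
$$\ell^{u}_{\mathcal P}=(1-p^2)\alpha T+O(1),\qquad\ell^{u'}_{\mathcal{TD}}=(1-q^2)\alpha'T+O(1).\tag{10}$$
By Eqns 9 and 10, Eqn 3 fails on this sequence whenever $A<\frac1{1-p^2}$ and $B<\frac1{1-q^2}$. This leads to the main theorem.

**Theorem 3.4.** *A pair $(A,B)\in[1,\infty)^2$ is achievable if and only if*
$$\operatorname{arcosh}\sqrt A+\operatorname{arcosh}\sqrt B\ \ge\ \ln\frac{1+\gamma}{1-\gamma}.\tag{11}$$
*Equality holds exactly at the pairs $(C(\beta),C(-\beta))$ with $\beta\in[-\gamma,\gamma]$. Algorithm $\mathcal A_\beta$ achieves this pair with additive terms $O(\sqrt T)$ that do not depend on $k$. Eqn 11 is necessary even if $k=1$ and the algorithm knows the sequence in advance.*

*Proof.* The right side of Eqn 11 is $2\operatorname{artanh}\gamma$, so the description of the equality cases follows from Eqn 4. Every pair satisfying Eqn 11 is coordinatewise at least one of these pairs. Apply Theorem 3.3 with $X=1$, $\mathbf w_1=\mathbf 0$ and $\eta=1/(144H^5\sqrt T)$. Then $\theta=T^{-1/2}$, $R\le1$, and both comparator losses are $O(T)$. This proves sufficiency.

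If Eqn 11 fails, we can choose $p$ and $q$ as above with $\operatorname{artanh}p>\operatorname{arcosh}\sqrt A$ and $\operatorname{artanh}q>\operatorname{arcosh}\sqrt B$. Then $A<\frac1{1-p^2}$ and $B<\frac1{1-q^2}$. Eqn 9 holds for all weights, however they are chosen, so $(A,B)$ is not achievable. □

**Corollary 3.5.** *For no fixed step-size does $\mathcal A_\beta$ satisfy the first inequality of Eqn 3 with $1\le A<C(\beta)$, or the second with $1\le B<C(-\beta)$.*

*Proof.* Suppose the first inequality holds with such an $A$. Choose $p$ with $A<\frac1{1-p^2}<C(\beta)$. By Eqn 4, the corresponding $q$ satisfies $\frac1{1-q^2}>C(-\beta)$. Multiply all inputs and rewards of the sequence above by $\sigma\in(0,1]$. Eqns 9 and 10 persist, with $\alpha$ and $\alpha'$ multiplied by $\sigma^2$. For small $\sigma$, Theorem 3.3 with $X=\sigma$ gives the second inequality of Eqn 3 on this sequence with some $B<\frac1{1-q^2}$. This is a contradiction. The other case is symmetric. □

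### 3.6. Realized Temporal Differences

The loss $\ell_{\mathcal{TD}}$ tests the consistency of the current weight vector. One may instead test the predictions actually issued, through $\ell_{\mathcal F}=\|\mathbf f\|^2$. The two losses coincide for a constant weight vector, and for $\mathcal A_\beta$ they agree up to a factor $1+O(\varepsilon H)$. However, $\ell_{\mathcal F}$ also makes sense for a *forecaster*, which may output any real number $\hat y_t$ after seeing $\mathbf x_1,r_1,\dots,r_{t-1},\mathbf x_t$.

Call $(A,B)\in[1,\infty)^2$ *$\mathcal F$-achievable* if some forecaster satisfies Eqn 3 with $\mathbb E\,\ell_{\mathcal F}$ in place of $\mathbb E\,\ell_{\mathcal{TD}}$. Define
$$K(a)=1+\frac{(1-\gamma^2)a^2}{1-a^2},$$
which increases from 1 to $1+\gamma^2$ on $[0,\gamma]$.

**Theorem 3.6.** *A pair $(A,B)\in[1,\infty)^2$ is $\mathcal F$-achievable if and only if $A\ge K(a)$ and $B\ge C(a)$ for some $a\in[0,\gamma]$. For each such $a$, a deterministic forecaster achieves $(K(a),C(a))$ with additive terms $O(\sqrt T)$ that do not depend on $k$.*

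*Proof.* Implied constants depend only on $\gamma$.

*The forecaster.* We choose preliminary forecasts $\tilde y_t\in[-H,H]$ and then smooth them. With $\tilde y_{T+1}=0$ and $\xi_0=b_1=0$, set
$$\xi_t=r_t+\gamma\tilde y_{t+1}-\tilde y_t,\qquad b_{t+1}=a(b_t+\xi_t),\qquad\hat y_t=\tilde y_t-b_t\qquad(1\le t\le T).$$
Let $\tilde e_t=y_t-\tilde y_t$, so that $\boldsymbol\xi=D\tilde{\mathbf e}$. Define $\boldsymbol\phi_0=\mathbf 0$, $\boldsymbol\phi_t=(\mathbf x_t,\tilde y_t,b_t,\xi_{t-1})$ and $\boldsymbol\psi_t=(\boldsymbol\phi_t,\boldsymbol\phi_{t-1})$. Since $|\xi_t|\le2H$ and $|b_t|\le2H^2$, we have $\|\boldsymbol\psi_t\|=O(1)$. At time $t$, the vector $\boldsymbol\psi_t$ is a known affine function of the number $\tilde y_t$ about to be chosen.

To choose it, we adapt the K29 defensive forecasting rule of Vovk, Takemura and Shafer (2005) to returns that are only partly observed. Let
$$\mathbf n_t=\sum_{j<t}\tilde e_j\boldsymbol\psi_j,\qquad\hat{\mathbf n}_t=\sum_{j<t}\Big(\sum_{i=j}^{t-1}\gamma^{i-j}r_i-\tilde y_j\Big)\boldsymbol\psi_j.$$
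The second vector is known at time $t$, and $\mathbf n_t-\hat{\mathbf n}_t=y_t\sum_{j<t}\gamma^{t-j}\boldsymbol\psi_j$ has norm $O(1)$. If $\hat{\mathbf n}_t^\top\boldsymbol\psi_t$, as a function of $\tilde y_t$, has a zero in $[-H,H]$, let $\tilde y_t$ be such a zero. Otherwise take $\tilde y_t=H$ if the function is positive on this interval, and $\tilde y_t=-H$ if it is negative.

*Upper bound.* Since $|y_t|\le H$, this choice guarantees $\tilde e_t\,\hat{\mathbf n}_t^\top\boldsymbol\psi_t\le0$. Thus $\|\mathbf n_{t+1}\|^2\le\|\mathbf n_t\|^2+O(1)$, and $\|\mathbf n_{T+1}\|=O(\sqrt T)$. It follows that both
$$\sum_t\tilde e_t\boldsymbol\phi_t\qquad\text{and}\qquad\sum_t\xi_t\boldsymbol\phi_t=\sum_t\tilde e_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t-1})$$
have norm $O(\sqrt T)$. Write $\approx$ for equality up to $O(\sqrt T)$, and let $v_t=\tilde y_t-\mathbf u^\top\mathbf x_t$. We have shown that
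$$\langle\tilde{\mathbf e},\mathbf v\rangle\approx\langle\boldsymbol\xi,\mathbf v\rangle\approx\langle\tilde{\mathbf e},\mathbf b\rangle\approx\langle\boldsymbol\xi,\mathbf b\rangle\approx\langle\boldsymbol\xi,S\tilde{\mathbf e}\rangle\approx0.\tag{12}$$

The comparator has $\mathbf e^{\mathbf u}=\tilde{\mathbf e}+\mathbf v$ and $\mathbf d^{\mathbf u}=(\boldsymbol\xi+\mathbf v)-\gamma S\mathbf v$. The identity $(x-\gamma y)^2=(1-\gamma^2)(x^2-y^2)+(\gamma x-y)^2$ gives $\ell^{\mathbf u}_{\mathcal{TD}}\ge(1-\gamma^2)(\|\boldsymbol\xi+\mathbf v\|^2-\|\mathbf v\|^2)$. By Eqn 12,
$$\ell^{\mathbf u}_{\mathcal P}\ge\|\tilde{\mathbf e}\|^2-O(\sqrt T),\qquad\ell^{\mathbf u}_{\mathcal{TD}}\ge(1-\gamma^2)\|\boldsymbol\xi\|^2-O(\sqrt T).\tag{13}$$

Next, square and sum the recursions $\tilde e_t=\xi_t+\gamma\tilde e_{t+1}$ and $b_{t+1}=a(b_t+\xi_t)$. Boundary terms are $O(1)$, so Eqn 12 gives
$$(1-\gamma^2)\|\tilde{\mathbf e}\|^2\approx\|\boldsymbol\xi\|^2,\qquad(1-a^2)\|\mathbf b\|^2\approx a^2\|\boldsymbol\xi\|^2.$$
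Finally, $\mathbf e=\tilde{\mathbf e}+\mathbf b$, and $f_t=(1-\gamma a)(\xi_t+b_t)$ for $t<T$. Hence
$$\ell_{\mathcal P}\approx K(a)\|\tilde{\mathbf e}\|^2,\qquad\ell_{\mathcal F}\approx\frac{(1-\gamma a)^2}{1-a^2}\|\boldsymbol\xi\|^2=C(a)(1-\gamma^2)\|\boldsymbol\xi\|^2.$$
Together with Eqn 13, this proves the upper bound.

*Lower bound.* Let $(A,B)$ be $\mathcal F$-achievable. If $A\ge K(\gamma)$, take $a=\gamma$, for which $C(a)=1$. Otherwise $A=K(a)$ for some $a\in[0,\gamma)$, and we must show that $B\ge C(a)$.

Let the rewards be independent and uniform on $\{\pm\sigma\}$, where $\sigma=1-\gamma$. Let $x_1=0$ and $x_{t+1}=\gamma(x_t+r_t)$ for $t<T$. Then $|x_t|\le\gamma$ and $\mathbb E(x_t+r_t)^2\le\sigma^2/(1-\gamma^2)$. The weight $u'=-1$ has $d_t^{u'}=(1-\gamma^2)(x_t+r_t)$ for $t<T$. Taking also $u=0$, we get
$$\mathbb E\,\ell^{u}_{\mathcal P}\le\frac{\sigma^2T}{1-\gamma^2},\qquad\mathbb E\,\ell^{u'}_{\mathcal{TD}}\le(1-\gamma^2)\sigma^2T+O(1).$$

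Define $Y\ge0$ by $\mathbb E\|\hat{\mathbf y}\|^2=\sigma^2TY^2$. Since $\hat y_t$ is independent of $(r_t,\dots,r_T)$, we have $\mathbb E\,\ell_{\mathcal P}=\mathbb E\,\ell^u_{\mathcal P}+\sigma^2TY^2$. The guarantee with $A=K(a)$ therefore forces $Y\le a/\sqrt{1-a^2}+o(1)$.

Also $\mathbf f=(\mathbf r-\hat{\mathbf y})+\gamma S\hat{\mathbf y}$, so the triangle inequality in $L^2$ gives
$$\sqrt{\frac{\mathbb E\,\ell_{\mathcal F}}{\sigma^2T}}\ge\sqrt{1+Y^2}-\gamma Y\ge\frac{1-\gamma a}{\sqrt{1-a^2}}-o(1).$$
The last step holds because $\sqrt{1+Y^2}-\gamma Y$ decreases on $[0,\gamma/\sqrt{1-\gamma^2}]$. Comparing with $\mathbb E\,\ell^{u'}_{\mathcal{TD}}$ yields $B\ge C(a)$. □

### 3.7. Discussions

Table 1 collects the ratios for the standard algorithms. By Corollary 3.5, no entry greater than 1 can be lowered.

*Table 1. Exact asymptotic worst-case ratios. Li's upper bound for the two entries marked † is $(1+2\gamma)^2/(1-\gamma)^2$.*

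| | $\ell_{\mathcal P}/\ell^{\mathbf u}_{\mathcal P}$ | $\ell_{\mathcal{TD}}/\ell^{\mathbf u}_{\mathcal{TD}}$ |
|---|---|---|
| TD(1), TD\*(1) | $1$ | $\frac{(1+\gamma^2)^2}{(1-\gamma^2)^2}$ |
| TD($\lambda$), TD\*($\lambda$) | $\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}$ | $\frac{(1+\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}$ |
| TD(0), TD\*(0) | $\frac1{1-\gamma^2}$ | $\frac1{1-\gamma^2}$ † |
| RG | $\frac{(1+\gamma^2)^2}{(1-\gamma^2)^2}$ † | $1$ |

The temporal-difference ratio of TD(0) is linear in the horizon $H$, whereas the earlier bound was quadratic. The prediction ratio of RG really is quadratic. At $\gamma=0.99$, the earlier bound for both marked entries is 88,804, while the exact values are about 50.3 and 9,901.

By Theorem 3.4, TD(0) minimizes the larger of the two ratios among all algorithms. By Theorem 3.6, this ceases to be true for realized temporal differences, where both $(1,\frac1{1-\gamma^2})$ and $(1+\gamma^2,1)$ are achievable. In that sense of consistency, one forecaster matches the ratio of RG while keeping its prediction ratio below 2 for every $\gamma$.

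## 4. An Example

Apart from its last step, the sequence of Section 3.5 is a trajectory of a two-state deterministic Markov chain, so the trade-off can be checked by hand. Take $\gamma=p=q=0.8$. The two states alternate, with features $1$ and $0.5$, rewards $-0.3$ and $0.6$, and values $0.5$ and $1$.

A weight $w$ has per-step squared prediction error $0.625(1-1.6w+w^2)$ and per-step squared temporal difference $0.225(1+1.6w+w^2)$. The most accurate weight, $w=0.8$, has ratios $(1,73/9)$. The most consistent weight, $w=-0.8$, has ratios $(73/9,1)$. The TD(0) fixed point is $w=0$, and both of its ratios equal $25/9=1/(1-\gamma^2)$. By Eqn 9, no schedule of weights brings the sum of the two ratios below $50/9$ in the limit.

## 5. Conclusion

We have determined the worst-case trade-off between accuracy and consistency for linear policy evaluation. With suitable step-sizes, every TD($\lambda$) and every residual algorithm lies on the optimal curve, and together they cover it. For the leading constants, this answers Li's questions about lower bounds and about TD($\lambda$). The same upper bounds hold for multiplicative updates. For realized temporal differences the optimal curve is different, and a smoothed defensive forecaster attains it.

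Our optimality statements concern the leading constants only. The best additive terms along the two curves, and their dependence on the horizon, remain to be found.

## A. Lemmas and Proofs

**Lemma A.1.** *Suppose that $\|\mathbf a-\mathbf q\|\le\varrho\|\mathbf a\|$ for some $\varrho\ge0$.*

1. *For every $\mathbf c$, $\;2\langle\mathbf q,\mathbf a-\mathbf c\rangle\ge(1-\varrho^2)\|\mathbf a\|^2-\|\mathbf c\|^2$.*
2. *If $\varrho<1$, then $\|\mathbf q-(1-\varrho^2)\mathbf a\|\le\varrho\|\mathbf q\|$.*

*Proof.* The hypothesis says that $Q=\|\mathbf q\|^2-2\langle\mathbf q,\mathbf a\rangle+(1-\varrho^2)\|\mathbf a\|^2$ is at most 0. Part 1 follows by combining this with $2\langle\mathbf q,\mathbf c\rangle\le\|\mathbf q\|^2+\|\mathbf c\|^2$. Part 2 follows from $\|\mathbf q-(1-\varrho^2)\mathbf a\|^2-\varrho^2\|\mathbf q\|^2=(1-\varrho^2)Q$. □

**Lemma A.2.** *Let $\beta\in[-\gamma,\gamma]$ and let $N$ be given by Eqn 6. There are $\nu,\nu'\in(0,2]$ such that*
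$$\|I-\nu ND\|\le\rho(\beta),\qquad\|I-\nu'D^{-\top}N\|\le\rho(-\beta).$$

*Proof.* We bound quotients and products of the matrices $D_b$ separately.

*Quotients.* For $a,b\in[0,1)$, direct expansion gives
$$(1-ab)D_b-(1-b^2)D_a=(a-b)(S-bI),$$
$$\|D_b\mathbf v\|^2-\|(S-bI)\mathbf v\|^2=(1-b^2)(\|\mathbf v\|^2-\|S\mathbf v\|^2)\ge0.$$
The second line shows that $\|(S-bI)D_b^{-1}\|\le1$. The first then gives
$$\Big\|I-\frac{1-b^2}{1-ab}D_aD_b^{-1}\Big\|\le\frac{|a-b|}{1-ab},\tag{14}$$
where $0<\frac{1-b^2}{1-ab}\le1+b\le2$.

*Products.* For $b\in[0,\gamma]$,
$$(1+\gamma b)I-D_b^\top D=\gamma S+bS^\top+\gamma b(I-S^\top S),$$
$$(1+\gamma b)I-D_bD^\top=bS+\gamma S^\top+\gamma b(I-SS^\top).$$
The matrices $I-S^\top S$ and $I-SS^\top$ each have a single nonzero entry, equal to 1, in positions $(1,1)$ and $(T,T)$ respectively. Since $\gamma b\le\min\{\gamma,b\}$, both right sides are nonnegative matrices whose row and column sums are at most $\gamma+b$. Their norms are therefore at most $\gamma+b$, which gives
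$$\Big\|I-\frac{D_b^\top D}{1+\gamma b}\Big\|\le\rho(-b),\qquad\Big\|I-\frac{D_bD^\top}{1+\gamma b}\Big\|\le\rho(-b).\tag{15}$$
Apply Lemma A.1(2) with $\mathbf q=D_bD^\top\mathbf a/(1+\gamma b)$, which ranges over all of $\mathbb R^T$. This yields
$$\big\|I-(1+\gamma b)(1-\rho(-b)^2)(D_bD^\top)^{-1}\big\|\le\rho(-b).\tag{16}$$
The scalar multipliers in Eqns 15 and 16 also lie in $(0,2]$.

If $\beta\ge0$, then $ND=D_\gamma D_\beta^{-1}$ and $D^{-\top}N=(D_\beta D^\top)^{-1}$, so Eqns 14 and 16 apply. If $\beta<0$, then $ND=D_{|\beta|}^\top D$ and $D^{-\top}N=(D_{|\beta|}D_\gamma^{-1})^\top$, so Eqns 15 and 14 apply. □
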